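# A Short Proof That Stochastic Population Update Helps Multi-Objective Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective evolutionary algorithms usually discard their worst solutions in every generation. Bian, Zhou, Li and Qian proved that restricting this competition to a random subset of the solutions accelerates SMS-EMOA and NSGA-II exponentially on OneJumpZeroJump and bi-objective RealRoyalRoad. In this paper, we give one short proof for both algorithms and both problems, over the full original parameter ranges. We follow a line of descendants that never enters the competition. Along such a line the bit positions evolve independently, so the probability of reaching a target is bounded by a single product. This estimate handles every phase of the optimization. It needs no drift analysis, no Stirling's formula and no summation over jump sizes, and all four resulting upper bounds are stronger than the original ones.

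## 1 Introduction

A multi-objective optimization problem asks for the best trade-offs between conflicting objectives. Multi-objective evolutionary algorithms (MOEAs), such as SMS-EMOA [2] and NSGA-II [5], search for these trade-offs with a population of solutions. In each generation they create offspring and then perform a population update, which normally removes the worst parents and offspring.

Bian et al. [3] proposed a stochastic population update, in which only a random subset of the solutions can be removed. Their main result is that this change brings an exponential acceleration for two algorithms on two problems. It consists of the four lower bounds and four upper bounds in the middle columns of Table 1.

In this paper, we prove this result from two short lemmas. The first shows that the population can reach any solution at Hamming distance $d$ in $t$ generations with probability at least $C^{-t}(t/n)^d$, where $C=2e\mu$ for SMS-EMOA and $C=4e$ for NSGA-II. The second shows that progress is not lost. It then remains to list the distances that must be bridged. Three of the four upper bounds follow with $t=2$, and the fourth with $t=n/5$. The only outside result used is Hoeffding's inequality, for the initial population.

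**Table 1.** Expected number of generations for finding the Pareto front, with problem size $n$, population size $\mu$ and $2\le k<n/2$. As in [3], the lower bounds assume $\mu=\mathrm{poly}(n)$ and, for OneJumpZeroJump, $n-2k=\Omega(n)$. The upper bounds only assume that $\mu$ is large enough, see Eq. (1).

| | Deterministic ([3]; Theorem 1) | Stochastic ([3]) | Stochastic (Theorems 2 and 3) |
|---|---|---|---|
| SMS-EMOA, OneJumpZeroJump | $\Omega(n^k)$ | $O(\sqrt k\,\mu^2n^k/2^{k/2})$ | $O(\mu^2n^k/2^k)$ |
| NSGA-II, OneJumpZeroJump | $\Omega(n^k/\mu)$ | $O(\sqrt k\,(n/2)^k)$ | $O((n/2)^k)$ |
| SMS-EMOA, RealRoyalRoad | $\Omega(n^{n/5-1})$ | $O(\mu^2n^{n/5+1/2}/2^{n/10})$ | $O(\mu^2n^{n/5}/2^{n/5})$ |
| NSGA-II, RealRoyalRoad | $\Omega(n^{n/5-1}/\mu)$ | $O(\sqrt n\,(20e^2)^{n/5})$ | $O(n(20e)^{n/5})$ |

Earlier proofs follow the crossing of a fitness valley one jump at a time. Bian et al. [3] used additive drift with several case distinctions for SMS-EMOA, and the "lucky way" argument [6] for NSGA-II, both together with Stirling's formula. Zheng and Doerr [15] simplified the analysis of SMS-EMOA on OneJumpZeroJump to a waiting time argument over two jumps of all possible sizes, with separate estimates for reaching and covering the inner part of the front. Ren et al. [13] allowed any number of jumps, for both algorithms on this problem. They multiplied binomial coefficients along each sequence of jump sizes, summed these products by the multinomial theorem, and took the first phase from [3]. Doerr and Lutzeyer [8] had obtained a bound of the same shape for a hyper-heuristic on Jump. Related accelerations are known for NSGA-III [12] and for an aging strategy [11].

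The closest work is [13], and our bounds for OneJumpZeroJump are essentially those of [13, 15]. The event behind our first lemma is the one whose probability is summed in [13]. We evaluate it by bit position instead of by generation, so jump sizes and intermediate solutions never appear. We also state it for arbitrary pairs of solutions, so it replaces the estimates for the other phases and applies unchanged to RealRoyalRoad. There it additionally improves the bound of [3] for SMS-EMOA with polynomial $\mu$ to $(O(\log n))^{n/5}$.

Several ingredients are borrowed. Lines of descent, and their analysis position by position, are familiar from lower bound proofs by family trees [1, 14]. Our second lemma combines known survival arguments for SMS-EMOA [3, 15] and NSGA-II [16]. The route through RealRoyalRoad is a shortened form of that in [3, 4], and the lower bound proof is that of [3], written once for all four cases. We prove all of these in full.

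Section 2 gives the definitions and the two lemmas. Sections 3 and 4 analyze the deterministic and the stochastic update, respectively, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Multi-objective Optimization

We maximize $f=(f_1,f_2):\{0,1\}^n\to\mathbb Z_{\ge0}^2$. A solution $x$ *weakly dominates* $y$, written $x\succeq y$, if $f_1(x)\ge f_1(y)$ and $f_2(x)\ge f_2(y)$. It *dominates* $y$ if in addition $f(x)\ne f(y)$. Solutions that are not dominated are *Pareto optimal*, and their objective vectors form the *Pareto front*.

We write $|x|_1$ for the number of 1-bits of $x$, and distance always means Hamming distance. The number of generations until the population covers the Pareto front is denoted by $T$.

### 2.2 SMS-EMOA and NSGA-II Algorithms

Both algorithms start with a multiset $P$ of $\mu$ independent, uniformly random solutions. Each generation creates $\lambda$ offspring by mutation, which flips each bit of a copy of the parent independently with probability $1/n$. SMS-EMOA mutates one uniformly chosen member of $P$, so $\lambda=1$. NSGA-II mutates every member once, so $\lambda=\mu$.

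Let $Q$ consist of $P$ and the offspring. The population update acts on a multiset $Q'\subseteq Q$ of *competitors*, which is split into ranks $R_1,R_2,\dots$. Here $R_i$ consists of the solutions that are non-dominated in $Q'\setminus(R_1\cup\dots\cup R_{i-1})$. Note that two solutions of the same rank that agree in one objective agree in both. Each competitor receives a *score* within its rank.

- In SMS-EMOA, the score of $x$ is its hypervolume contribution. This is the area of the part of $[-1,f_1(x)]\times[-1,f_2(x)]$ not covered by the corresponding rectangles of the other members of its rank.
- In NSGA-II, the score is the crowding distance, which has one summand per objective. The rank is sorted by that objective, and the first and last solutions receive $\infty$. Every other solution receives the difference between the values of its two neighbours, divided by the range of the objective on the rank (with $0/0=0$).

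Competitors are ordered by increasing rank and then by decreasing score, with ties broken arbitrarily. The last $\lambda$ of them are removed, and the rest of $Q$ is the next population. Thus $s=|Q'|-\lambda$ competitors survive. The *deterministic* update takes $Q'=Q$, so that $s=\mu$.

### 2.3 Stochastic Population Update

The *stochastic* update [3] draws $Q'$ from $Q$ uniformly at random without replacement.

- For SMS-EMOA, $|Q'|=\lfloor|Q|/2\rfloor$, so $s=\lfloor(\mu-1)/2\rfloor$. We put $C=2e\mu$.
- For NSGA-II, $|Q'|=\lfloor3|Q|/4\rfloor$, so $s=\lfloor\mu/2\rfloor$. We put $C=4e$.

A given member of $P$ produces an offspring that is not a competitor with probability at least $\frac1\mu\cdot\frac12$ in SMS-EMOA, and at least $\frac14$ in NSGA-II. In both cases this bound equals $e/C$.

### 2.4 OneJumpZeroJump and Bi-objective RealRoyalRoad Problems

**Definition 1 ([9]).** For $2\le k<n/2$, OneJumpZeroJump is $f(x)=(J(|x|_1),\,J(n-|x|_1))$, where $J(i)=k+i$ if $i\le n-k$ or $i=n$, and $J(i)=n-i$ otherwise.

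We call $|x|_1$ the *level* of $x$. On the *inner* levels $k,\dots,n-k$, both objectives are at least $2k$. On all other levels except $0$ and $n$, both are less than $2k$. The Pareto front corresponds to the levels
$$0,\ k,\ k+1,\ \dots,\ n-k,\ n,$$
on which $f_1+f_2=n+2k$.

**Definition 2 ([4]).** Let $n=5k$, and let
$$G=\{x:|x|_1\le3k\},\qquad H=\{0^i1^{4k}0^{k-i}:0\le i\le k\}.$$
Bi-objective RealRoyalRoad is $f(x)=(n|x|_1+\mathrm{TZ}(x),\ n|x|_1+\mathrm{LZ}(x))$ for $x\in G\cup H$, and $f(x)=(0,0)$ otherwise. Here $\mathrm{TZ}$ and $\mathrm{LZ}$ count trailing and leading 0-bits.

A solution in $G\cup H$ dominates all solutions outside $G\cup H$ and all solutions with fewer 1-bits. The Pareto optimal solutions are the members of $H$. Since the bounds are asymptotic in $n$, we assume $k\ge2$ here too.

Let $M=n-2k+3$ for OneJumpZeroJump and $M=2k+1$ for RealRoyalRoad. For the stochastic update we assume
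$$\mu\ge2M+1\ \text{ for SMS-EMOA},\qquad \mu\ge8M\ \text{ for NSGA-II},\tag{1}$$
which gives $s\ge M$ and $s\ge4M$, respectively. The conditions in [3] are $\mu\ge2M+2$ and $\mu\ge8M$.

### 2.5 Two Lemmas Used in the Proofs

The first lemma bounds the time to bridge a given distance, for any objective function. For $1\le d<n$, define
$$W(d)=\min_{t\in\{1,\dots,d\}}\ t\,C^t\,(n/t)^d .$$
In particular, $W(d)\le Cn^d$.

**Lemma 1.** Consider either algorithm with the stochastic update, from any point of a run, and let $Y\subseteq\{0,1\}^n$. Suppose that, until the population meets $Y$, it always contains a solution within distance $d$ of $Y$. Then it meets $Y$ after at most $W(d)$ generations in expectation.

**Proof.** Fix $t\in\{1,\dots,d\}$, and take $x\in P$ and $y\in Y$ at distance $h\le d$. Mark $x$. Call a generation *good* if the marked solution produces an offspring that is not a competitor. This offspring survives, and the mark passes to it.

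Draw in advance a $t\times n$ table of independent bits, each equal to 1 with probability $1/n$. If the marked solution is mutated in the $i$-th generation, row $i$ specifies the flipped positions. Parents and competitors are chosen without looking at the solutions. Hence, whatever the table is, the next $t$ generations are all good with probability at least $(e/C)^t$.

In that case, the last marked solution is $y$ provided that each of the $h$ columns where $x$ and $y$ differ contains exactly one 1, and the other columns contain none. The columns are independent, so this has probability
$$\Big(\frac tn\Big)^h\Big(1-\frac1n\Big)^{tn-h}\ \ge\ \Big(\frac tn\Big)^d\Big(1-\frac1n\Big)^{tn-d}\ \ge\ \Big(\frac tn\Big)^de^{-t}.$$
The first inequality holds because raising $h$ by one multiplies the left side by $t/(n-1)\le1$. The second holds by $tn-d\le t(n-1)$ and $(1-1/n)^{n-1}\ge1/e$.

Thus each block of $t$ generations reaches $Y$ with probability at least $C^{-t}(t/n)^d$, regardless of earlier failures. The expected number of blocks is at most $C^t(n/t)^d$. $\square$

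Intuitively, $t$ good generations act like one mutation with rate about $t/n$, and higher mutation rates are known to help in crossing valleys [7].

The second lemma holds for both updates.

**Lemma 2.** Let $s\ge M$ for SMS-EMOA, or $s\ge4M$ for NSGA-II. If $R_1$ has at most $M$ distinct objective vectors, then every solution in $Q$ is weakly dominated by a member of the next population.

**Proof.** Non-competitors survive, and every competitor is weakly dominated by a member of $R_1$. So it suffices to show that every objective vector of $R_1$ survives. This is clear if $|R_1|\le s$, so let $|R_1|>s$.

For SMS-EMOA, $|R_1|>M$ implies that two members of $R_1$ share a vector, and these have score 0. A member with an unshared vector $(a,b)$ has positive score, since it alone covers $(a-1,a]\times(b-1,b]$. Hence the one removed solution shares its vector with a survivor.

For NSGA-II, the members of $R_1$ with a given vector form a consecutive block in each of the two sorted lists. Only the two ends of a block can receive a positive summand, and the first always does. Hence at most $4M\le s$ members of $R_1$ have positive score, and every vector occurs among them. They all survive. $\square$

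We also use Hoeffding's inequality [10]: for uniformly random $x\in\{0,1\}^n$ and $a\ge0$, each of the events $|x|_1\ge n/2+a$ and $|x|_1\le n/2-a$ has probability at most $e^{-2a^2/n}$.

## 3 Running Time Analysis of the Deterministic Update

The four lower bounds have a common cause. The deterministic update removes every solution in the valley, so the valley must be crossed by a single mutation.

**Theorem 1.** For SMS-EMOA or NSGA-II with the deterministic update and $\mu=\mathrm{poly}(n)$, we have $\mathbb E[T]=\Omega(n^k/\lambda)$ on OneJumpZeroJump with $n-2k=\Omega(n)$, and $\mathbb E[T]=\Omega(n^{n/5-1}/\lambda)$ on bi-objective RealRoyalRoad.

**Proof.** For OneJumpZeroJump, let $S$ be the union of the inner levels and $Y=\{0^n,1^n\}$. For RealRoyalRoad, let $S=G$ and $Y=H$. In both cases, covering the front requires a member of $Y$, the distance between $S$ and $Y$ is $k$, and every member of $S$ dominates every solution outside $S\cup Y$.

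By Hoeffding's inequality and a union bound, the initial population lies in $S$ with probability at least $1-2\mu e^{-\Omega(n)}=1-o(1)$. It then stays in $S$ until an offspring falls in $Y$, because an offspring outside $S\cup Y$ ranks behind all $\mu$ parents. Meanwhile, each generation creates a member of $Y$ with probability at most $\lambda|Y|n^{-k}$. Hence $\mathbb E[T]\ge(1-o(1))\,n^k/(\lambda|Y|)$, where $|Y|$ is $2$ or $n/5+1$. $\square$

## 4 Running Time Analysis of the Stochastic Update

In this section, the two algorithms differ only in the value of $C$.

### 4.1 Analysis of SMS-EMOA and NSGA-II Solving OneJumpZeroJump

The proof idea is to reach the Pareto front and then spread along it. At most three of the steps are long.

**Theorem 2.** For SMS-EMOA or NSGA-II solving OneJumpZeroJump with the stochastic update and a population size satisfying Eq. (1),
$$\mathbb E[T]\le3W(k)+Cn^2 .$$
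In particular, $\mathbb E[T]$ is $O(\mu^2n^k/2^k)$ for SMS-EMOA and $O((n/2)^k)$ for NSGA-II.

**Proof.** The levels $1,\dots,k$ form a chain under domination, as do the levels $n-1,\dots,n-k$. So $R_1$ always has at most $(n+1)-2(k-1)=M$ objective vectors. By Lemma 2, a Pareto optimal level is never lost once it is found.

Every solution is within distance $k$ of a Pareto optimal one, so by Lemma 1 the first Pareto optimal level is found in at most $W(k)$ expected generations. From then on, while the front is not covered, the list $0,k,k+1,\dots,n-k,n$ has two consecutive entries of which exactly one is present. If they differ by $d$, the other is found in at most $W(d)$ expected generations. Each pair is used at most once. Two pairs have $d=k$, and the other $n-2k$ have $d=1$. Hence
$$\mathbb E[T]\le3W(k)+nW(1)\le3W(k)+Cn^2.$$

Taking $t=2$ gives $W(k)\le2C^2(n/2)^k$. As $k\ge2$, the total is $O(C^2(n/2)^k)$. $\square$

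When the assumptions of Theorems 1 and 2 both hold, the acceleration is $\Omega(2^k/\mu^2)$ for SMS-EMOA and $\Omega(2^k/\mu)$ for NSGA-II. Both are exponential for $k=\Omega(n)$.

### 4.2 Analysis of SMS-EMOA and NSGA-II Solving Bi-objective RealRoyalRoad

The proof idea is to climb to $z=1^{3k}0^{2k}$, cross to $H$, and spread along $H$. Only the crossing needs more than two bit flips.

**Theorem 3.** For SMS-EMOA or NSGA-II solving bi-objective RealRoyalRoad with the stochastic update and a population size satisfying Eq. (1),
$$\mathbb E[T]\le W(n/5)+O(Cn^3).$$
In particular, $\mathbb E[T]$ is $O(\mu^2n^{n/5}/2^{n/5})$ for SMS-EMOA and $O(n(20e)^{n/5})$ for NSGA-II.

**Proof.** We first show that progress is kept:

$(*)$ *For every $x\in Q\cap(G\cup H)$, the next population contains some $y\in G\cup H$ with $|y|_1\ge|x|_1$. If $|x|_1\ge3k$, we can choose $y\succeq x$.*

We may assume that $x$ is a competitor. Then all members of $R_1$ lie in $G\cup H$ and have the same number of 1-bits, which is at least $|x|_1$. One of them survives, giving the first part. If $|x|_1\ge3k$, then $\mathrm{TZ}\le2k$ on $R_1$. So $R_1$ has at most $2k+1=M$ values of $f_1$, and hence at most $M$ vectors. Lemma 2 gives the second part.

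We now apply Lemma 1 to each phase. All times are expected numbers of generations.

*Entering $G$.* By Hoeffding's inequality, the initial population misses $G$ with probability at most $e^{-\mu n/50}$. Every solution is within distance $2k$ of $G$. Since $\mu\ge2n/5$, this phase takes at most $e^{-\mu n/50}\cdot Cn^{2n/5}=O(C)$.

*Climbing to $z$.* For $x\in G$, let $\phi(x)=|x|_1$ if $|x|_1<3k$, and $\phi(x)=3k+\mathrm{TZ}(x)$ otherwise. Then $0\le\phi\le n$, and only $z$ has $\phi=n$. By $(*)$, the largest value of $\phi$ on $P\cap G$ does not decrease before $H$ is met. For $x\ne z$, at most two flips increase $\phi$: flip a 0-bit if $|x|_1<3k$, and otherwise exchange the last 1-bit with an earlier 0-bit. So the population meets $\{z\}\cup H$ in time at most $nW(2)$.

*Crossing to $H$.* The solution $z$ is kept until $H$ is met, and it has distance $k$ from $1^{4k}0^k\in H$. This phase takes at most $W(k)$.

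*Covering $H$.* By $(*)$, members of $H$ are never lost. Consecutive members of $H$ have distance 2, so the remaining ones are found in time at most $kW(2)$.

Since $W(2)\le Cn^2$, the sum is at most $W(k)+O(Cn^3)$. For SMS-EMOA, $t=2$ gives $W(k)\le8e^2\mu^2(n/2)^k$. For NSGA-II, $t=k$ gives $W(k)\le k(5C)^k=k(20e)^k$. $\square$

Comparing with Theorem 1 for polynomial $\mu$, the acceleration is $\Omega(2^{n/5}/(\mu^2n))$ for SMS-EMOA and $\Omega((n/(20e))^{n/5}/(\mu n^2))$ for NSGA-II. This completes the proof of all bounds in Table 1.

### 4.3 Further Consequences

**A better choice of $t$.** For $t=\lceil k/\ln C\rceil\le k$, we have $C^t\le Ce^k$ and $t^{1-k}\le(\ln C/k)^{k-1}$. Therefore
$$W(k)\le eCn\Big(\frac{en\ln C}{k}\Big)^{k-1}.$$
Together with $W(k)\le Cn^k$, Theorem 2 then gives the bounds of Ren et al. [13] for the algorithms considered here, without the assumption $n-2k=\Omega(n)$ of their Theorem 1. For SMS-EMOA on RealRoyalRoad, Theorem 3 gives $\mathbb E[T]=O(\mu n(5e\ln(2e\mu))^{n/5-1})$. This is $(O(\log n))^{n/5}$ for polynomial $\mu$.

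**Upper bounds for the deterministic update.** Bian et al. [3] also bound the running time of the deterministic SMS-EMOA with $\mu\ge M$, by $O(\mu n^k)$ on OneJumpZeroJump and $O(\mu n^{n/5-2})$ on RealRoyalRoad. These bounds are not needed for the acceleration, but they follow in the same way.

Lemma 2 and $(*)$ hold because $s=\mu\ge M$, and they also protect the progress made by an offspring. A solution at distance $d\ge1$ from a member of $P$ is created with probability at least $1/(e\mu n^d)$ per generation. So the proofs above hold with $e\mu n^d$ in place of $W(d)$, which gives the first bound.

For the second, after reaching $z$, collect the solutions $0^i1^{3k}0^{2k-i}$, $0\le i\le2k$, by two-bit steps in $O(\mu n^3)$ expected generations. None of them is weakly dominated by another member of $G$, so by $(*)$ they are kept until $H$ is met. Each of the $k+1$ members of $H$ has distance $k$ from $k+1$ of them. Hence the crossing takes at most $e\mu n^k/(k+1)^2=O(\mu n^{n/5-2})$ expected generations.

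## 5 Conclusion

We have derived all running time bounds of Bian et al. [3] with one argument for both algorithms. The stochastic update occasionally lets a line of descendants escape selection, and the bits along this line evolve independently. This yields one waiting time bound for every distance, and a particular problem enters only through the solutions that are kept and the distances between them. Lemma 1 does not use the objectives or the scores, so it may also shorten the analysis of other MOEAs with a stochastic update.
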